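# The Neural Tangent Kernel of Periodically Activated Coordinate Networks Keeps a Spectral Gap During Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the minimum eigenvalue of the Neural Tangent Kernel (NTK) are usually carried through training by showing that the features barely move. We prove a bound for periodically activated networks that holds when they do move. We study gradient flow on a two-layer cosine network in the mean-field scaling, with $N$ random inputs on a sphere of fixed dimension and a skip connection whose size does not depend on $N$. If the initial frequencies are exponentially large in $N\log N$, then at polynomial width the minimum eigenvalue stays above an inverse polynomial for all time. Consequently, the loss tends to zero exponentially for all bounded labels. No noise is added, and convergence of the flow is not assumed. Without the skip connection, the gap can close only if the features of a bounded number of samples become nearly dependent.

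## 1. Introduction

Coordinate networks store a signal in the weights of a network evaluated at spatial positions, and sinusoidal activations are among the most effective for this purpose [20]. Saratchandran, Chng and Lucey [18] proposed to explain their trainability through the minimum eigenvalue of the NTK at initialization. They left open the step that a convergence guarantee requires, which is to follow this eigenvalue through training. This paper takes that step for two-layer networks in the feature learning regime.

For inputs $x\in\mathbb R^d$ we consider the network

$$f(x)=\frac1n\sum_{j=1}^n a_j\cos(s\,w_j\cdot x)+\frac1{\sqrt n}\,c\cdot\psi(x). \tag{1}$$

Here $s>0$ is the frequency parameter, and $\psi$ is a fixed encoding, possibly zero, that feeds a skip connection. Let $\theta=(a,w,c)$, let $F(\theta)\in\mathbb R^N$ be the outputs on $N$ samples, and let $J$ be the Jacobian of $F$. All parameters follow the gradient flow

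$$\dot\theta=-n\nabla\mathcal L,\qquad \mathcal L=\tfrac12\|F-Y\|^2,$$

where the factor $n$ only sets the unit of time. The empirical NTK is $K=nJJ^T$, and

$$\dot{\mathcal L}\le-2\lambda_{\min}(K)\,\mathcal L. \tag{2}$$

Many convergence proofs combine (2) with an argument that keeps the kernel or the features near their initial values [1, 4, 12, 19]. Increasing the width does not achieve this for (1), because the equation of motion of a neuron contains no factor of $n$. The general theory of noiseless training in this scaling shows that the flow is optimal in the limit provided it converges [9, 22], and gives no rate.

Our contributions are the following.

1. For a skip connection of bounded size, we bound $\lambda_{\min}(K)$ from below at all times. The required width and the inverse of the bound are polynomial in $N$ and in the scales of the labels and output weights. To our knowledge, this is the first global convergence rate for noiseless mean-field gradient flow with arbitrary labels and arbitrarily many samples in fixed dimension that does not rely on a wide frozen embedding.

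2. For any $\psi$, including $\psi=0$, we show that the full NTK keeps a gap as long as every $k$ rows of the feature matrix do, where $k$ depends only on $d$.

3. We deduce that training memorizes the labels exactly. If each label is an average over at least $k$ points, no skip connection is needed.

The main cost is a first-layer initialization scale that is exponential in $N\log N$. We return to it in Section 8.

## 2. Notation and Assumptions

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms. The matrices $X$ and $\Psi$ have rows $x_i$ and $\psi(x_i)$, and we assume $\|\psi(x)\|\le1$. The feature matrix is

$$F_1=\big[\,n^{-1/2}(\cos(s\,w_j\cdot x_i))_{i,j},\ \Psi\,\big].$$

Let $\sigma^{(k)}(F_1)$ be the minimum of $\|F_1^Tz\|$ over unit vectors $z$ with at most $k$ nonzero entries. One parameter $M\ge N$ will bound all scales in the problem. We abbreviate "with probability" to "w.p."

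**Network weights distribution.**

A1. The initial weights are independent of each other and of the data. They satisfy $w_j\sim\mathcal N(0,\beta_1^2I_d)$, $a_j\sim\mathrm{Unif}[-\beta_2,\beta_2]$ and $c=0$, with $M^{-1}\le s\beta_2\le M$.

**Data distribution.**

A2. The inputs are i.i.d. on the unit sphere of $\mathbb R^d$, $d\ge2$, with density at most $M$ relative to the uniform distribution.

A3. The labels satisfy $s\|Y\|\le M$.

Random image coordinates, for example, satisfy A2 with $d=3$ after inverse stereographic projection. The labels may depend on the inputs and on the initial weights.

## 3. Main Result

We use a positional encoding of the first coordinate $x^{(1)}$ alone,

$$\psi_k(x)=k^{-1/2}\big(\cos(lx^{(1)}),\ \sin(lx^{(1)})\big)_{l=0}^{k-1}.$$

It contributes rank at most $2k$ to the NTK. The gap in the remaining directions must come from the trained neurons.

**Theorem 3.1.** *For each $d\ge2$ there are integers $k$ and $C$ with the following property. Let $\psi=\psi_k$, assume A1 and A2 with $M\ge C$, and let*

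$$n\ge M^C,\qquad s\beta_1\ge M^{CN}. \tag{3}$$

*Then w.p. at least $1-3/M$, for all labels satisfying A3 and all $t\ge0$,*

$$\lambda_{\min}(K(t))\ge M^{-C},\qquad \mathcal L(t)\le \exp(-2M^{-C}t)\,\mathcal L(0).$$

The usual mean-field setting has $s=\beta_2=1$ and labels in $[-1,1]$, so one can take $M=\max(N,C)$. Larger $M$ allows output weights that start arbitrarily small, or a first layer that learns arbitrarily faster than the second. There is no upper bound on the width.

Theorem 3.1 is a consequence of a statement that needs no skip connection.

**Theorem 3.2.** *For each $d\ge2$ there are integers $k$ and $C$ with the following property. Let $\psi$ be arbitrary, and assume A1, A2 and (3) with $M\ge C$. Then w.p. at least $1-3/M$, for all labels satisfying A3 and all $t\geq 0$,*

$$\min_{t'\le t}\sigma^{(k)}(F_1(t'))\ge M^{-1}\quad\Longrightarrow\quad\lambda_{\min}(K(t))\ge M^{-C}.$$

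## 4. Proof of Theorems 3.1 and 3.2

Replacing $(\theta,Y)$ by $(s\theta,sY)$ reduces the problem to $s=1$ without changing $K$, $F_1$ or time. We assume $s=1$ from now on. For $z\in\mathbb R^N$ put

$$H_z(w)=\sum_i z_i\cos(w\cdot x_i),\qquad G_z(w)=(H_z(w),\nabla H_z(w))\in\mathbb R^{d+1}.$$

The residual $r=F-Y$ satisfies $\dot r=-Kr$ and $\|r\|\le\|r(0)\|\le M^2$. Moreover,

$$\dot a_j=-H_r(w_j),\qquad \dot w_j=-a_j\nabla H_r(w_j), \tag{4}$$

$$z^TKz=\frac1n\sum_j\Big(H_z(w_j)^2+a_j^2\|\nabla H_z(w_j)\|^2\Big)+\|\Psi^Tz\|^2. \tag{5}$$

By (5), a small eigenvalue requires most neurons to have small $a_j$ or small $G_z(w_j)$. We exclude the first possibility by a conservation law. The second imposes $d+1$ conditions on $d$ variables, so a typical neuron must travel far to meet it. The main work is to show that it cannot travel that far.

**Constants.** Set

$$\rho=M^{C_0},\quad \kappa=M^{-8},\quad \gamma=\rho^{-1/(10(d+2))},\quad \ell=\lceil\gamma^{-1/(2d+2)}\rceil,$$

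$$t_1=\rho^{2d+3},\qquad \epsilon_1=\rho^{-d-1/2},\qquad \epsilon_2=\gamma^{-10}/\rho .$$

We write $A\lesssim B$ if $A\le M^bB$ with an exponent $b$ that depends only on $d$, and not on $C_0$ or $k$. Finitely many such exponents occur. We choose $C_0$ so large that these factors are negligible against each fixed positive power of $\rho$ below. We then choose $k$, a large multiple of $10$, and finally $C$. The symbol $C_d$ denotes a constant depending on $d$, and $\mathrm{poly}(\rho)$ a quantity bounded by $\rho^{C_d}$. We may assume $N>k$, since otherwise Theorem 3.2 follows from $K\succeq F_1F_1^T$.

Call a unit vector *spread* if at least $k$ of its entries have modulus at least $\kappa$. If $\sigma^{(k)}(F_1)\ge1/M$, then for unit $z$,

$$\|F_1^Tz\|\le 1/(2M)\quad\Longrightarrow\quad z\text{ is spread}. \tag{6}$$

Indeed, a unit vector that is not spread lies within $\sqrt N\kappa$ of a $k$-sparse vector, and $\|F_1\|\le\sqrt{2N}$.

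A point is *within reach* of neuron $j$ if its distance from $w_j(0)$ is at most $\rho$. Appendix B shows that the next two lemmas hold on an event of probability at least $1-3/M$ that does not depend on the labels. The rest of the argument is deterministic on this event.

**Lemma 4.1.** *Let $t\le t_1$, let $z$ be spread, and let $\rho^{-d-1}\le\eta\le1$. The fraction of neurons with $|a_j(t)|\le\eta$ is $\lesssim\eta$. The fraction that also have $|H_z(w_j(t))|\le\eta$ is $\lesssim\eta^2$.*

**Lemma 4.2.** *There is an integer $q\lesssim1$ such that the following hold.*

*(a) If $z$ is spread, fewer than $n/8$ neurons have a point within reach where $\|G_z\|\le\epsilon_1$.*

*(b) Let $z,z'$ be orthonormal, with every unit vector of their span spread. Fewer than $n/8$ neurons have a point within reach where $\|G_z\|,\|G_{z'}\|\le\epsilon_2$.*

*(c) Take any list of at most $\ell+1$ spread vectors, and mark every point where $\|G_z\|\le3\gamma$ for some listed $z$. The fraction of neurons that have $q$ marked points within reach, with mutual distances in $[1,3\ell]$, is $\lesssim\rho^{-4d-9}$.*

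Call $t\le t_1$ *admissible* if, at every time in $[0,t]$, we have $\sigma^{(k)}(F_1)\ge1/M$ and at most $n/4$ neurons are farther than $\rho$ from their initial positions. Section 6 shows that $\lambda_{\min}(K)\ge\rho^{-2d-2}$ at admissible times.

That bound alone is too weak. It takes time about $\rho^{2d+2}$ to reduce the loss, while the dissipation of the loss only bounds the distance travelled by the square root of the time. The following proposition, proved in Appendix C, closes the argument.

**Proposition 4.3.** *At an admissible time $t$, at most $n/8$ neurons satisfy $\|w_j(t)-w_j(0)\|\ge\rho/2$.*

**Proof of Theorem 3.2.** Let $t$ satisfy the hypothesis. The admissible times in $[0,\min(t,t_1)]$ form a closed interval containing $0$. By Proposition 4.3 and continuity, this interval is all of $[0,\min(t,t_1)]$. Theorem 6.1 gives $\lambda_{\min}(K)\ge\lambda:=\rho^{-2d-2}$ there.

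If $t>t_1$, then (2) gives $\|r(t_1)\|\le M^2e^{-\rho}$, and (4) gives $\max_j|a_j(t_1)|\le\mathrm{poly}(\rho)$. Consider the later times during which each $(a_j,w_j)$ stays within distance $1$ of its value at $t_1$ and $\lambda_{\min}(K)\ge\lambda/2$. During these times $\|r\|$ decays at rate at least $\lambda/2$, and each neuron has speed at most $\mathrm{poly}(\rho)\|r\|$. Hence each neuron, and by (5) also $K$, changes by at most $\mathrm{poly}(\rho)e^{-\rho}$. Neither condition can therefore fail. ∎

**Proof of Theorem 3.1.** Two inputs have first coordinates within $M^{-10}$ of each other w.p. at most $C_dM^{-4}$. So w.p. at least $1-1/M$, the numbers $\exp(\mathrm i x_i^{(1)})$ are separated by $M^{-10}/2$. A square Vandermonde matrix on at most $k$ of them has norm at most $k$ and determinant of modulus at least $(M^{-10}/2)^{k^2}$. Thus $\sigma^{(k)}(F_1)\ge M^{-11k^2}$ for all weights. Apply Theorem 3.2 with $M^{11k^2}$ in place of $M$, enlarge $C$, and use (2). ∎

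## 5. Implication for the Memorization Capability of the Network

The memorization theorem of [18] concerns the existence of weights that fit the labels approximately. Our bounds show that training finds an exact fit. They also apply when only averages of the field are observed, such as averages over pixel footprints or along rays.

**Theorem 5.1.** *Assume A1, A2 and (3) with $M\ge C$. In each case below, w.p. at least $1-3/M$ and for all labels satisfying A3, the loss is at most $\exp(-2M^{-C}t)\mathcal L(0)$ and the weights converge to a point of zero loss.*

*(a) $\psi=\psi_k$ and $\mathcal L=\frac12\|F-Y\|^2$.*

*(b) $\psi=0$ and $\mathcal L=\frac12\|\Pi(F-Y)\|^2$, where the inputs are partitioned into groups of size at least $k$, and $\Pi$ replaces each entry by its group average.*

**Proof.** The rate in (a) is Theorem 3.1. In (b), put $r=\Pi(F-Y)$. Then (4) holds, and $\dot r=-\Pi Kr$. A unit vector in the range of $\Pi$ has an entry of modulus at least $N^{-1/2}$ repeated at least $k$ times, so it is spread. The proof of Theorem 3.2 uses its hypothesis only through (6). It therefore applies with all vectors and quadratic forms restricted to the range of $\Pi$, and gives the rate.

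In both cases, with $\lambda=M^{-C}$,

$$\|\dot\theta\|=\sqrt{n\,r^TKr}\le-\sqrt{n/\lambda}\,\frac{d}{dt}\|r\|.$$

The trajectory has finite length and so converges. ∎

## 6. The Two Smallest Singular Values of the Feature Matrix

We extend the feature matrix by truncated derivative features. Define the linear map $B=B(t)$ by

$$Bz=\Big(n^{-1/2}\big(H_z(w_j),\ \min(|a_j|,1)\nabla H_z(w_j)\big)_{j\le n},\ \Psi^Tz\Big).$$

Then $F_1F_1^T\preceq B^TB\preceq K$. With $\theta_j=(a_j,w_j)$, the truncation gives

$$\|B(t)-B(t')\|^2\lesssim\frac1n\sum_j\|\theta_j(t)-\theta_j(t')\|^2, \tag{7}$$

however large the output weights are.

**Theorem 6.1.** *At admissible times, the smallest singular value of $B$ is at least $\rho^{-d-1}$. The second smallest is at least a fixed number $\sigma\gtrsim\gamma^{-10}/\rho$.*

**Proof.** By Lemma 4.1 there is $\alpha\le1$, with $1/\alpha\lesssim1$, such that at most $n/4$ neurons have $|a_j|<\alpha$. So at least $n/2$ neurons have $|a_j|\ge\alpha$ and a current position within reach. Call them regular.

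Put $\sigma=\alpha\epsilon_2/4$. Suppose $\|B\cdot\|\le\sigma$ on the unit circle of a plane with orthonormal basis $z,z'$. By (6), every vector of this circle is spread. The sum of $\|G_z(w_j)\|^2+\|G_{z'}(w_j)\|^2$ over regular neurons is at most $n\epsilon_2^2/8$. Hence at least $3n/8$ of them have both norms at most $\epsilon_2$, contrary to Lemma 4.2(b).

The same argument with one vector and Lemma 4.2(a) bounds the smallest singular value below by $\alpha\epsilon_1/4\ge\rho^{-d-1}$. ∎

The proof of Proposition 4.3 depends on $\sigma$ exceeding $1/\rho$ by a power of $\rho$.

## 7. Related Work

The question comes from [18], but we use none of its estimates. Its growth rate $n^{3/2}$ cannot hold at fixed weight variances, since the diagonal entries of the unnormalized NTK of a two-layer cosine network are $O(n)$. Convergence for sine activations is studied in [19], and for deep networks with nearly minimal over-parameterization in [4]. These works need far smaller widths than we do. Their arguments compare the trained network with its initialization, as in lazy training [10].

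In the mean-field scaling, the closest general results are the conditional theorems of Chizat and Bach [9] and Wojtowytsch [22]. Petit, Poon and Peyré [16] extend that line beyond homogeneous activations. Rates are known with added noise [13, 14] and for conic particle descent with slowly moving positions [8]. They are also known for orthogonal or weakly correlated inputs [5, 11], and when the inputs or a fixed wide embedding of them are linearly independent [7]. Tsipory et al. [21] bound the NTK along training by a thermodynamic argument.

Panigrahy, Sachdeva and Zhang [15] used potentials that are eigenfunctions of the Laplacian to exclude local minima. We use the same kind of identity to obtain an invariant measure. The distinction between nearly sparse and spread vectors follows Rudelson and Vershynin [17]. Lemma 4.2(a) is a quantitative form of Bulinskaya's lemma [2].

## 8. Discussion and Conclusion

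We have followed the minimum eigenvalue of the NTK of a periodically activated network through all of training, without comparing the kernel with its initial value. The activation enters in two ways. Periodicity turns large initial frequencies into nearly independent phases. The identity $\cos''=-\cos$ prevents the output weights from accumulating at zero.

The result has several limitations. The exponential scale in (3) is needed only for Lemma A.2, and we do not know whether a polynomial scale suffices. The constants $k$ and $C$ are very large. We treat two layers and continuous time, and make no claim about unseen inputs. Finally, for pointwise labels and $\psi=0$, Theorem 3.2 identifies the only possible obstruction to convergence but does not exclude it.

## References

1. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
2. J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
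3. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
4. S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
5. E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
6. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
7. Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.
8. L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Math. Program., 2022.
9. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
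10. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
11. L. Dana, F. Bach, L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. 2025.
12. S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
13. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
14. A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
15. R. Panigrahy, S. Sachdeva, Q. Zhang. Convergence results for neural networks via electrodynamics. arXiv:1702.00458.
16. R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
17. M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math., 2008.
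18. H. Saratchandran, S.-F. Chng, S. Lucey. Analyzing the neural tangent kernel of periodically activated coordinate networks. arXiv:2402.04783.
19. H. Saratchandran, S. Ramasinghe, S. Lucey. From activation to initialization: scaling insights for optimizing neural fields. arXiv:2403.19205.
20. V. Sitzmann, J. Martel, A. Bergman, D. Lindell, G. Wetzstein. Implicit neural representations with periodic activation functions. NeurIPS, 2020.
21. M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
22. S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. 2020.

## Appendix A. Preliminary Lemmas

We use two published inequalities.

- **Carbery–Wright [6].** A nonzero polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|P|\le t\|P\|_{L^2})\le C'\sqrt t$, with $C'$ absolute.
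- **Łojasiewicz [3, Cor. 2.6.7].** If $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_2|^b\le C'|\varphi_1|$ for some $b,C'>0$.

**Lemma A.1.** *W.p. at least $1-1/M$ the following holds. Let $\varphi(x)$ be either $\sin(v\cdot x)$ with $1\le\|v\|\le\rho$, or $x^TQx$ with $Q$ symmetric and $\|Q\|_F=1$. Then $|\varphi(x_i)|<\kappa$ for fewer than $k/10$ indices.*

**Proof.** For fixed $\varphi$ and uniform $x$, we have $\mathbb P(|\varphi(x)|\le2\kappa)\le C_d\sqrt\kappa$. For quadratic forms this follows from Carbery–Wright, since the length and direction of a Gaussian vector are independent. For sines, $v\cdot x/\|v\|$ has density at most $C_d(1-t^2)^{-1/2}$ and must fall in a set of length $O(\kappa)$.

By A2, the probability that $k/10$ inputs satisfy $|\varphi|\le2\kappa$ is at most $(C_dNM\sqrt\kappa)^{k/10}\le M^{-k/10}$. The family has a $\kappa$-net in the uniform norm of size $\mathrm{poly}(\rho)$. A union bound applies once $k$ is large in terms of $C_0$. ∎

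For $\xi=(\xi_0,\xi')\in\mathbb R^{d+1}$ put $P_\xi(x)=\xi_0+\mathrm i\,\xi'\cdot x$, so that

$$\xi\cdot G_z(w)=\operatorname{Re}\sum_i z_iP_\xi(x_i)e^{\mathrm iw\cdot x_i}.$$

For unit $\xi$ we have $|P_\xi(x_i)|\le1$. Since $|v\cdot x|\ge|\sin(v\cdot x)|$, Lemma A.1 also gives $|P_\xi(x_i)|\ge\kappa$ with fewer than $k/10$ exceptions.

Set $m=20(d+2)(5d+9)$. Given at most $m$ pairs $(z^l,u^l)$, each a unit vector and a point of $\mathbb R^d$, and coefficients $\xi=(\xi^l)_l$, define

$$g_i(\xi)=\sum_l z_i^lP_{\xi^l}(x_i)e^{\mathrm iu^l\cdot x_i}.$$

The pairs are *$\eta$-independent on a subspace $E$* if, for every unit $\xi\in E$, at least $k/10$ indices have $|g_i(\xi)|\ge\eta$. We omit $E$ when it is the whole space. Translating all $u^l$ by the same vector preserves this property. A single pair with $z$ spread is $\kappa^2$-independent.

**Lemma A.2.** *W.p. at least $1-1/M$ over the data, the following holds. Let the pairs be $\eta$-independent on a subspace $E$ of dimension $p$. Let $w\sim\mathcal N(0,\beta^2I_d)$ with $\beta\ge\beta_1$, and let $\epsilon\ge\rho^{-d-1}$. Then the projection of $(G_{z^l}(w+u^l))_l$ onto $E$ has norm at most $\epsilon$ w.p. at most $C_d(\epsilon/\eta)^p$.*

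**Proof.** First replace the phases $w\cdot x_i$ by independent uniform phases. The projection then has characteristic function $\prod_i\mathrm J_0(|g_i(\xi)|)$, where the Bessel function satisfies $|\mathrm J_0(t)|\le\min(1,t^{-1/2})$. For $k\ge20(p+1)$, the product is bounded by $\min(1,(\eta\|\xi\|)^{-p-1})$. Fourier inversion bounds the density by $C_d\eta^{-p}$.

Now let $\zeta\sim\mathcal N(0,\delta^2I_N)$ be independent of $w$, with $\delta=\rho^{-d-2}$. Relative to the uniform law, $Xw+\zeta$ modulo $2\pi$ has density at most

$$\sum_{v\in\mathbb Z^N}\exp\big(-\tfrac12\beta_1^2\|X^Tv\|^2-\tfrac12\delta^2\|v\|^2\big).$$

An input falls in a given ball of radius $t$ w.p. at most $C_dMt$. For $v\ne0$, conditioning on all inputs except one with $v_i\neq0$ therefore gives $\mathbb E\exp(-\beta_1^2\|X^Tv\|^2/2)\le C_dM/\beta_1$. By (3), the terms with $v\ne0$ have total expectation at most $C_dM\beta_1^{-1}(4/\delta)^N\le1/M$. So the density is at most $2$, w.p. at least $1-1/M$.

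Adding $\zeta$ to the phases moves the projection by at most $\sqrt m\|\zeta\|$, which is at most $\epsilon$ w.p. at least $1/2$. The required probability is thus at most four times the one for uniform phases and radius $2\epsilon$. ∎

The next two lemmas hold on the event of Lemma A.1.

**Lemma A.3.** *Let $z,z'$ be as in Lemma 4.2(b). The pairs $(z,0),(z',0)$ are $\eta$-independent on a subspace of dimension $2d+1$, with $1/\eta\lesssim1$.*

**Proof.** Put $\zeta_i=(z_i,z_i')$. The coefficients consist of $y\in\mathbb R^2$ and $A\in\mathbb R^{2\times d}$, and

$$g_i=\zeta_i\cdot y+\mathrm i\,\zeta_i\cdot Ax_i.$$

For unit $y$, the real parts form a spread vector. Call $A$ with $\|A\|_F=1$ *degenerate* if fewer than $k/10$ indices have $|\zeta_i\cdot Ax_i|\ge2\eta$. It suffices to show that no two degenerate matrices are orthogonal. We can then leave $y$ free and restrict $A$ to the orthogonal complement of one degenerate matrix, or to any hyperplane if there is none.

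Suppose $A_1,A_2$ are degenerate and orthogonal, and write $\det(A_1x,A_2x)=x^TQx$ with $Q$ symmetric. At least $8k/10$ indices have $\|\zeta_i\|\ge\kappa$ and both $|\zeta_i\cdot A_lx_i|<2\eta$. For these, $|x_i^TQx_i|\le4\eta/\kappa$. Lemma A.1 gives $\|Q\|_F\le4\eta/\kappa^2$.

If $Q=0$ and $A_1$ has rank two, unique factorization of polynomials makes $A_2$ a multiple of $A_1$. So on the compact set of orthonormal pairs, the second singular value of $A_1$ vanishes wherever $Q$ does. By the Łojasiewicz inequality it is at most $\kappa^3$ if $\eta=\kappa^b$, with $b\ge3$ large in terms of $d$.

Let $y,v$ be the leading singular vectors of $A_1$. Then

$$|\zeta_i\cdot A_1x_i|\ge\tfrac12|\zeta_i\cdot y|\,|v\cdot x_i|-\kappa^3\ge\tfrac12\kappa^2-\kappa^3\ge2\eta$$

for at least $9k/10$ indices. This contradicts the degeneracy of $A_1$. ∎

**Lemma A.4.** *There are $q\lesssim1$ and $\eta$ with $1/\eta\lesssim1$ such that the following holds. Among any $q$ pairs $(z,u)$, with each $z$ spread and the points at mutual distances in $[1,\rho]$, some $m$ are $\eta$-independent.*

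**Proof.** We choose the pairs one at a time, with $\eta_1=\kappa^2$ and $\eta_{l+1}=\kappa^4\eta_l$. Suppose the first $l$ are $\eta_l$-independent. Say that a candidate $(z,u)$ *fails* if adding it does not give an $\eta_{l+1}$-independent family.

Take a unit coefficient vector witnessing a failure. Its last block has norm at least $\eta_l/4$, since otherwise $k/10$ indices would have $|g_i|\ge\eta_l/2-\eta_l/4$. Dividing by that norm gives old coefficients $\xi^\circ$ with $\|\xi^\circ\|\le4/\eta_l$ and a unit vector $\xi$ such that

$$|g_i(\xi^\circ)+z_iP_\xi(x_i)e^{\mathrm iu\cdot x_i}|<4\kappa^4$$

with fewer than $k/10$ exceptions.

Partition the possible $(\xi^\circ,\xi)$ into cells of diameter $\kappa^4/m$. The number of cells is $\lesssim1$. If two failing candidates $(z,u)$ and $(\tilde z,\tilde u)$ have witnesses in the same cell, subtraction gives

$$|P_\xi(x_i)|\,\big|z_ie^{\mathrm i(u-\tilde u)\cdot x_i}-\tilde z_i\big|\le10\kappa^4$$

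with fewer than $2k/10$ exceptions. Since $\tilde z_i$ is real, the left side is at least $|P_\xi(x_i)|\,|z_i|\,|\sin((u-\tilde u)\cdot x_i)|$. This is at least $\kappa^3$ for $8k/10$ indices, a contradiction.

So at most one candidate fails per cell. The selection continues for $m$ steps if $q$ exceeds $m$ plus the largest number of cells. ∎

## Appendix B. Proof of Lemmas 4.1 and 4.2

Fix data satisfying Lemmas A.1 and A.2. If independent neurons each have a property w.p. at most $p$, then more than $8pn$ have it w.p. at most $e^{-pn}$. Each bound $p$ used below is at least $1/\mathrm{poly}(\rho)$, and each union bound has $\exp(\mathrm{poly}(\rho))$ cases. The total failure probability is therefore at most $1/M$ when $n\ge M^C$.

**Proof of Lemma 4.2.** For unit $z$, the vector $G_z(w)$ is $\sqrt N$-Lipschitz in $z$ and in $w$. In each part, we replace the vectors, and the displacements from $w_j(0)$, by nets inside the permitted sets, with mesh equal to the tolerance. This increases the tolerance by a factor $\lesssim1$. The nets of vectors have size $\exp(\mathrm{poly}(\rho))$, so it remains to bound the probability $p$ for one neuron and fixed vectors.

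(a) Lemma A.2 gives $p\lesssim(\rho/\epsilon_1)^d\epsilon_1^{d+1}=\rho^{-1/2}$.

(b) Lemmas A.2 and A.3 give $p\lesssim(\rho/\epsilon_2)^d\epsilon_2^{2d+1}=\rho^{-1/(d+2)}$.

(c) By Lemma A.4, some $m$ of the marked points, with their vectors, are $\eta$-independent. They remain $\eta/2$-independent after the vectors are rounded to the net, because $\gamma$ is much smaller than $\eta$. For fixed vectors, the set of such tuples of displacements has a net of size $\lesssim(\rho/\gamma)^d(\ell/\gamma)^{d(m-1)}$. By Lemma A.2, each net point has probability $\lesssim\gamma^{m(d+1)}$. Hence $p\lesssim\rho^d(\ell^d\gamma)^m$.

A list offers at most $(\ell+1)^m$ tuples of vectors. The total fraction is therefore

$$\lesssim\rho^d(\ell^{d+1}\gamma)^m\lesssim\rho^d\gamma^{m/2}=\rho^{-4d-9}.\qquad∎$$

**Proof of Lemma 4.1.** *A fixed driving path.* First drive (4) by a deterministic piecewise continuous path $\bar r$ with $\|\bar r\|\le2M^2$. The neurons are then independent. The inputs have unit norm, so $\Delta H_{\bar r}=-H_{\bar r}$, and

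$$\operatorname{div}_{a,w}\Big(e^{a^2/2}\big(-H_{\bar r},\,-a\nabla H_{\bar r}\big)\Big)=-a\,e^{a^2/2}\big(H_{\bar r}+\Delta H_{\bar r}\big)=0.$$

Thus the flow preserves the measure $e^{a^2/2}\,da\,dw$. If $(a_0,w_0)$ flows to $(a,w)$, the density of a neuron satisfies

$$\pi_t(a,w)=\pi_0(a_0,w_0)\,e^{(a^2-a_0^2)/2}.$$

For $t\le t_1$ we have $\|w-w_0\|\le\mathrm{poly}(\rho)\le\beta_1$. On $|a|\le4$, it follows that $\pi_t(a,w)$ is at most $C_dM$ times the $\mathcal N(0,2\beta_1^2I_d)$ density at $w$. With tolerance $4\eta$, the first event in the lemma therefore has probability $\lesssim\eta$. By Lemma A.2 with $p=1$, the second has probability $\lesssim\eta^2$.

*The actual residual.* Measure parameter changes by the largest of the changes in $\theta_1,\dots,\theta_n$ and $c/\sqrt n$. For $t\le t_1$, the residual and the vector field of the gradient flow are holomorphic on the complex unit ball around $\theta(t)$. They are bounded there by $\mathrm{poly}(\rho)$, uniformly in $n$. So $r$ extends holomorphically, with a bound $\mathrm{poly}(\rho)$, to a disc of radius $1/\mathrm{poly}(\rho)$ around $t$.

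Truncate its Taylor series on intervals of half that radius and round the coefficients. For any $L\ge1$, this gives a deterministic family of $\exp(\mathrm{poly}(\rho)L^2)$ paths that approximates every possible residual on $[0,t_1]$ to within $2^{-L}$.

On $[0,t_1]$, the system (4) has Lipschitz constant $\mathrm{poly}(\rho)$. By Grönwall's inequality, some $L=\mathrm{poly}(\rho)$ ensures that replacing $r$ by its approximation moves each neuron by at most $\rho^{-d-2}$. We conclude by a union bound over this family, over dyadic $\eta$, and over nets of mesh $1/\mathrm{poly}(\rho)$ for $t$ and the spread vectors $z$. ∎

## Appendix C. Proof of Proposition 4.3

A neuron can move cheaply only near a zero of $G_r$, or near a zero of $H_r$ with a small output weight. Steps 1–4 show that the second kind of motion produces little displacement. Steps 5 and 6 show that long journeys of the first kind are rare.

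If $r(0)=0$, nothing moves. Otherwise $r$ never vanishes.

**Step 1: a change of time.** Put $\tau=\int\|r\|\,dt$ and $e=r/\|r\|$, and let primes denote derivatives in $\tau$. The given admissible time corresponds to some $\tau_*\le M^2t_1\le T:=\rho^{2d+4}$. With $D=e^TKe$, we have

$$a_j'=-H_e(w_j),\qquad w_j'=-a_j\nabla H_e(w_j),\qquad \frac1n\sum_j\|\theta_j'\|^2\le D.$$

Also $\|r\|'=-D$, so $\int_0^{\tau_*}D\le M^2$.

By averaging, choose $\tau_0\in[0,1)$ so that the times $\tau_l=\tau_0+l\le\tau_*$ satisfy $\sum_lD(\tau_l)\le M^2$. Write $e_l=e(\tau_l)$. For each *window* $I_l=[\tau_l,\tau_{l+1}]\subset[0,\tau_*]$ define

$$\delta_l^2=D(\tau_l)+D(\tau_{l+1})+\int_{I_l}D,\qquad \delta_{jl}^2=\|\theta_j'(\tau_l)\|^2+\int_{I_l}\|\theta_j'\|^2.$$

Then $\sum_l\delta_l^2\lesssim1$ and $\frac1n\sum_j\delta_{jl}^2\le\delta_l^2$. Neuron $j$ moves by at most $\delta_{jl}$ during $I_l$. Theorem 6.1 gives $\delta_l\ge\rho^{-d-1}$.

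**Step 2: the line of the residual turns slowly.** For $\tau\in I_l$, (7) gives $\|B(\tau_l)e(\tau)\|\lesssim\sqrt{D(\tau)}+\delta_l$. By Theorem 6.1, every unit vector $z$ lies within $2\|B(\tau_l)z\|/\sigma$ of the bottom right singular vector of $B(\tau_l)$, up to sign. Apply this to $e(\tau)$ and to $e_l$. The quantity $\omega(\tau)=\min_\pm\|e(\tau)\pm e_l\|$ then satisfies

$$\omega(\tau_{l+1})+\int_{I_l}\omega\lesssim\delta_l/\sigma. \tag{8}$$

**Step 3: three kinds of window.** Call $I_l$ *fast* for neuron $j$ if $\max(\delta_l,\delta_{jl})>\gamma^3$. If it is not fast, then $e_l$ is spread by (6), and $|H_{e_l}(w_j(\tau_l))|\le\delta_{jl}\le\gamma^3$. In that case call it *critical* if $\|\nabla H_{e_l}(w_j(\tau_l))\|\le\gamma$, and *nodal* otherwise.

At the start of a nodal window, both $|a_j|$ and $|H_{e_l}(w_j)|$ are at most $\delta_{jl}/\gamma$. Put $\eta=(\delta_l/\gamma)^{1/2}$, which lies in $[\rho^{-d-1},1]$. By Lemma 4.1, the fraction of neurons that are nodal with $\delta_{jl}\le\gamma\eta$ is $\lesssim\delta_l/\gamma$. By Markov's inequality, the fraction with $\delta_{jl}>\gamma\eta$ is at most $\delta_l/\gamma$. So $I_l$ is nodal for a fraction $\lesssim\delta_l/\gamma$ of the neurons.

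Assign a nodal window the cost $Z_{jl}=\delta_{jl}^2+\delta_l/\sigma$, and other windows cost zero. Then

$$\frac1n\sum_{j,l}Z_{jl}\lesssim\sum_l\Big(\delta_l^2+\frac{\delta_l^2}{\gamma\sigma}\Big)\lesssim\rho\gamma^9.$$

By Markov's inequality, all but $n/16$ neurons satisfy

$$\int_0^{\tau_*}\|\theta_j'\|^2+\sum_l\delta_{jl}^2\lesssim1,\qquad \sum_lZ_{jl}\lesssim\rho\gamma^9. \tag{9}$$

**Step 4: cost controls nodal displacement.** Fix $j$ and write $v_l=w_j(\tau_l)$, $h_l=H_{e_l}(v_l)$ and $b_l=\nabla H_{e_l}(v_l)$. For a nodal window define

$$\hat b_l=b_l/\|b_l\|^2,\qquad p_l=v_l-h_l\hat b_l.$$

The point $p_l$ is one Newton step from $v_l$ towards the zero set of $H_{e_l}$. It does not depend on the sign of $e_l$, and $\|p_l-v_l\|\le\gamma^2$. We claim that if $I_l$ and $I_{l+1}$ are nodal and $Z_{jl}\le1$, then

$$\|p_{l+1}-p_l\|\lesssim Z_{jl}/\gamma^2. \tag{10}$$

Put $u=v_{l+1}-v_l$ and $\nu=\delta_{jl}+\delta_l/\sigma$, so that $\nu^2\le2Z_{jl}$. Throughout $I_l$ we have $|a_j|\le2\delta_{jl}/\gamma$, and $\nabla H_e(w_j)$ differs from $\pm b_l$ by $\lesssim\omega+\delta_{jl}$. Integrating $w_j'$ and using (8) bounds the component of $u$ orthogonal to $b_l$:

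$$\|u-(b_l\cdot u)\hat b_l\|\lesssim Z_{jl}/\gamma.$$

Choose the sign of $e_{l+1}$ closest to $e_l$. Taylor's formula and (8) give

$$|h_{l+1}-h_l-b_l\cdot u|\lesssim Z_{jl},\qquad |h_{l+1}|+\|b_{l+1}-b_l\|\lesssim\nu.$$

In particular, $\|\hat b_{l+1}-\hat b_l\|=\|b_{l+1}-b_l\|/(\|b_l\|\|b_{l+1}\|)\lesssim\nu/\gamma^2$. These estimates bound the three terms of

$$p_{l+1}-p_l=\big(u-(b_l\cdot u)\hat b_l\big)-(h_{l+1}-h_l-b_l\cdot u)\hat b_l-h_{l+1}(\hat b_{l+1}-\hat b_l),$$

and prove (10).

**Step 5: a long journey contains a long, nearly critical stretch.** Let neuron $j$ satisfy (9) and reach distance $\rho/2$ from its initial position. Consider the windows completed before it first does so. Delete the fast windows, and those in which the running total of the cost reaches a new multiple of $\gamma^4$.

The number of deleted windows is $\lesssim\gamma^{-6}+\rho\gamma^5\lesssim\rho\gamma^5$. The neuron moves by $\lesssim1$ in each of them, and in each of the two incomplete windows at the ends. Together these account for displacement at most $\rho/4$. Hence some block of consecutive remaining windows has displacement at least $\gamma^{-3}\ge\ell+1$. The total cost of this block is at most $\gamma^4$.

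Consider a maximal run of nodal windows in the block, ending at time $\tau_{l'}$. For every index $l$ in the run, (8) and (10) give

$$\|v_l-v_{l'}\|\lesssim\gamma^2,\qquad \min_\pm\|e_l\pm e_{l'}\|\lesssim\gamma^4.$$

Unless the run ends the block, $I_{l'}$ is critical, and so $\|b_l\|\le2\gamma$ throughout the run. If the run ends the block, we discard it.

The starting points of the remaining windows still have net displacement at least $\ell$. Stop when this displacement is first reached. We obtain an interval $\mathcal I\subset[0,T]$ of integers with the following properties:

- each $e_l$, $l\in\mathcal I$, is spread and satisfies $\|G_{e_l}(v_l)\|\le3\gamma$;
- the points $v_l$ are within reach, and have mutual distances at most $3\ell$;
- consecutive points are at most $1$ apart, and the first and last are at least $\ell$ apart.

**Step 6: such stretches are rare.** A union bound over all tuples of times in $\mathcal I$ would be too costly, so we find suitable times on a short grid. For integers $l_0<l_1$, the *grid* of $[l_0,l_1]$ is

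$$\{\,l_0+\lfloor i(l_1-l_0)/\ell\rfloor:\ 0\le i\le\ell\,\}.$$

We claim that some grid inside $\mathcal I$ contains $q$ indices whose points $v_l$ are at mutual distance at least $1$.

Suppose not. Then the points of each grid are covered by fewer than $q$ unit balls. Let $R_i$ be the largest distance between two points whose indices in $\mathcal I$ differ by at most $\ell^i$. We have $R_0\le1$. On the grid of an interval of length at most $\ell^{i+1}$, consecutive points are at most $R_i$ apart. Chaining through distinct covering balls gives $R_{i+1}\le q(R_i+2)$, and so $R_i\le(3q)^i$.

Take $i=\lceil\log T/\log\ell\rceil$, which is bounded in terms of $d$ alone. Then $\ell\le R_i\lesssim1$. This is false for our choice of $C_0$, and the claim follows.

There are at most $(T+1)^2$ grids in $[0,T]$. Each determines a list of at most $\ell+1$ vectors $e_l$, which is the same for all neurons. Apply Lemma 4.2(c) to every such list that consists of spread vectors. The fraction of neurons considered in Step 5 is then

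$$\lesssim T^2\rho^{-4d-9}=\rho^{-1},$$

and hence below $1/16$. Adding the at most $n/16$ neurons that violate (9) proves the proposition. ∎
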